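# On Maximum Elastic Scheduling of Multiple Requests in Tree Data Center Networks with the Hose Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Maximum elastic scheduling places virtual machines (VMs) in a data center network (DCN) so that the load can grow by the largest possible factor without reassignment. For one hose-model request on a tree, an optimal schedule can be found in linear time. This paper asks how far $k$ independent requests can grow together on a tree with $n$ nodes and arbitrary node and link capacities. We assume that the requests are known in advance, that load is divisible, and that all VMs have the same bandwidth demand. We give a deterministic scheme that achieves $1-\varepsilon$ times the optimal growth factor in time $f(\varepsilon)(nk)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$, up to a polynomial in the input length. The scheme rests on a structural fact: the resource conflicts between any two feasible solutions on a tree can be represented by a forest. We also prove that, under the Exponential Time Hypothesis (ETH), the exponent must be $\Omega(1/\varepsilon)$, even on paths. Under ETH, our exponent is therefore optimal up to the factor $\log\varepsilon^{-1}$.

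**Keywords** data center network (DCN), elasticity, hose model, multiple requests, approximation scheme

## 1 Introduction

A cloud-based DCN usually serves many tenants, and their loads grow after their VMs have been placed. Lu, Wu, Zheng and Fang [1] studied how to leave the most room for such growth under the hose model [2]. For one request on a tree, they compute the maximum admissible load (MAL) by aggregating capacity towards each possible root and taking the best root. They remark that independent requests should each receive their own virtual private network, but they do not say how these requests should be placed together. This paper studies that question: *by what common factor can several requests grow, and can a schedule with nearly that factor be found in polynomial time?*

### 1.1 Motivational Example

Consider a switch $r$ joined to three physical machines (PMs) $u,v,w$. Each PM has three slots and each link has capacity 2. The best root for one request is $r$, which gives the MAL $2+2+2=6$. A root at a PM gives only $3+2=5$.

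Now take two requests of size 1. If both are rooted at $r$, each can grow by a factor of 3. If they are rooted at $r$ and $u$, the factor is 3.5. If they are rooted at $u$ and $v$, each can use three local slots and one slot of $w$, and the factor is 4. Thus the optimum for two requests does not use the best single root at all, and the roots must be chosen jointly.

### 1.2 Our Contributions

All results assume divisible load, a common bandwidth demand per VM, and requests known in advance.

- We reduce the problem on a tree to choosing one root per request. A greedy algorithm that runs the message passing of [1] once per request then achieves nearly half of the optimal growth factor (Theorems 1 and 2).
- We show that any two feasible solutions on a tree are related by an *exchange forest* (Theorem 3). Using it, we obtain a polynomial-time approximation scheme for the growth factor with exponent $O(\varepsilon^{-1}\log\varepsilon^{-1})$ (Theorem 4). This is our main result. It also covers fat trees with equal splitting.
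- We prove that under ETH the exponent must be $\Omega(1/\varepsilon)$, even on paths (Theorem 5).

When all link capacities are zero, the problem is makespan scheduling on uniformly related machines. Theorem 4 therefore extends the approximation scheme of Hochbaum and Shmoys [3] to machines joined by a tree. That special case has a scheme whose exponent does not depend on $\varepsilon$ [4], and Theorem 5 shows that, under ETH, the links rule this out.

Section 2 gives the formulation, the greedy solution and the exchange forest. Section 3 presents the approximation scheme, and Section 4 proves the lower bound. Section 5 discusses related work, and Section 6 concludes.

## 2 Maximum Elastic Scheduling of Multiple Requests for Tree DCN

### 2.1 Basic Formulation Based on Roots

Let $T=(V,E)$ be a tree with $n$ nodes, node capacities $N_v\ge0$ and link capacities $L_e\ge0$. A switch has $N_v=0$. The requests have sizes $d_1\ge\dots\ge d_k>0$. All inputs are rational, and logarithms are to base 2.

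A *schedule* $x$ puts load $x_i(v)\ge0$ of request $i$ on node $v$, with $x_i(V)=d_i$. Each VM has bandwidth demand 1, and each request has its own hose reservation. If $S_e$ denotes one side of link $e$, the schedule is *admissible* when

$$\sum_i x_i(v)\le N_v\quad\forall v,\qquad \sum_i\min\{x_i(S_e),\,x_i(V\setminus S_e)\}\le L_e\quad\forall e.\tag{1}$$

The sizes $d$ are admissible if they have an admissible schedule. The *growth factor* of $x$ is the largest $\alpha$ for which $\alpha x$ satisfies (1). An elasticity of 100% in the examples of [1] corresponds to $\alpha=2$. We write $\alpha^*$ for the maximum growth factor, and all approximation ratios refer to $\alpha$.

A *job* is an item with a size and a root in $V$. For $S\subseteq V$, let $g(S)$ be the total capacity of the nodes in $S$ and of the links leaving $S$. For a family of jobs, let $b(S)$ be the total size rooted in $S$. The family is *feasible* if

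$$b(S)\le g(S)\quad\text{for all }S\subseteq V.\tag{2}$$

Removing or shrinking jobs preserves feasibility.

There is an equivalent flow condition. Attach to each node $v$ a *sink leaf* by a one-way link of capacity $N_v$. Attach each job to its root as a leaf, by an uncapacitated link. By the max-flow min-cut theorem, (2) holds if and only if there is a flow in which every job emits its size and only sink leaves absorb.

**Theorem 1.** *The sizes $d$ are admissible if and only if the requests can be given roots that make them a feasible family. Given such roots, an admissible schedule can be computed in polynomial time. It is integral if the sizes and capacities are integers.*

*Proof.* Let $x$ be admissible. Choose $r_i$ so that each component of $T-r_i$ holds at most half of request $i$, and send $x_i(v)$ from $r_i$ to each $v$. Request $i$ then uses exactly $\min\{x_i(S_e),x_i(V\setminus S_e)\}$ on link $e$. The sum of these flows shows feasibility.

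Conversely, take a flow for the given roots, integral if the data are, and decompose it into paths that follow its direction. Let $x_i(v)$ be the amount sent from request $i$ to the sink leaf of $v$. The reservation of request $i$ on $e$ is at most its load on the side not containing $r_i$, which equals its flow on $e$. These flows sum to at most $L_e$. □

### 2.2 A Simple Greedy Solution

For a feasible family with load $b$, the largest job that can be added at $v$ has size
$$R_b(v)=\min_{S\ni v}\,(g(S)-b(S)).$$
The function $g-b$ is nonnegative and additive over the components of $S$, so connected sets suffice. Hence all values $R_b(v)$ can be found in $O(n)$ operations from the messages

$$R(u\to v)=N_u-b(u)+\sum_{w\sim u,\ w\ne v}\min\{L_{uw},R(w\to u)\},$$

using $R_b(v)=N_v-b(v)+\sum_{u\sim v}\min\{L_{uv},R(u\to v)\}$. For $b=0$ this is the message passing of [1].

The greedy solution considers $i=1,\dots,k$ in turn and adds a job of size $d_i/2$ at a node maximizing $R_b$.

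**Theorem 2.** *If the sizes $d$ are admissible, the greedy solution finds feasible roots for the sizes $d/2$ in $O(nk)$ operations.*

*Proof.* Let $r_1,\dots,r_k$ be feasible roots for $d$. Suppose that step $i$ is the first at which $R_b(v)<d_i/2$ for all $v$. For each $j\le i$, choose $S_j\ni r_j$ with $(g-b)(S_j)<d_i/2$, and let $S$ be their union.

Put $P=d_1+\dots+d_i$. Since $g-b$ is nonnegative and submodular, $(g-b)(S)<id_i/2\le P/2$. However, $g(S)\ge P$ and $b(S)<P/2$, a contradiction. □

Let $R=\max_vR_0(v)$ be the single-request MAL. Then

$$R/(kd_1)\le\alpha^*\le R/d_1.\tag{3}$$

If $R>0$, a geometric sequence of $O(\varepsilon^{-1}\log 2k)$ trial factors contains a value in $[(1-\varepsilon)\alpha^*,\alpha^*]$. Running the greedy solution on $\alpha d$ for each trial $\alpha$ gives the ratio $(1-\varepsilon)/2$.

### 2.3 Exchange Forest

The next theorem describes how two feasible families compete for resources.

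**Theorem 3.** *Let $A$ and $B$ be feasible families on a tree, and let $d_z$ denote the size of job $z$. There is a forest $H$ on the disjoint union of $A$ and $B$, with positively weighted edges between $A$ and $B$, that has the following properties.*

1. *The edges at any job $z$ have total weight at most $d_z$.*
2. *Award each edge to one of its ends, arbitrarily. Let the loss $\ell_z$ be the total weight of the edges at $z$ awarded to the other end. Then the jobs of $A$ and $B$ together, with sizes $d_z-\ell_z$, form a feasible family.*

*Proof.* Attach the sink leaves and the jobs of both families to $T$. The result is still a tree. Let $\varphi^A$ and $\varphi^B$ be flows for the two families, and put $\psi=\varphi^A-\varphi^B$. In $\psi$, each job of $A$ emits its size, each job of $B$ absorbs its size, and a sink leaf may do either.

Decompose $\psi$ into as few weighted paths as possible, each following the direction of $\psi$ from an emitting leaf to an absorbing leaf. Regard each path as an edge between its ends. This bipartite graph has no cycle. Otherwise, we could alternately raise and lower the weights around a cycle until one vanishes. The leaf totals would not change, and on a tree they determine the flow, so we would obtain a decomposition with fewer paths. Let $H$ be the subgraph induced by the jobs. Property 1 is immediate.

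For property 2, add to $\varphi^B$ every path that starts at a job of $A$, except the edges of $H$ awarded to their end in $B$. On every link, the resulting signed flow lies between $\varphi^B$ and $\varphi^A$, so it respects all capacities and one-way constraints. Each job $z$ emits exactly $d_z-\ell_z$. □

## 3 An Approximation Scheme for Tree DCN

We first reduce the requests to $O_\varepsilon(\log 2k)$ size classes. Tracking all classes in one dynamic program would take quasi-polynomial time, so we divide them into shorter *windows*. We solve two consecutive windows, fix the roots of the first, and move on. The exchange forest shows that the roots fixed in this way never do much harm to later windows.

### 3.1 The Solution

Let $\varepsilon=2^{-p}$ with $p\ge4$. We may assume that $T$ has maximum degree 3. To arrange this, replace each node of larger degree by a path with infinite link capacities, and give the node capacity to one of its nodes. This at most triples $n$.

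#### 3.1.1 Abstraction of the Requests

Set aside the *tiny* requests, those of size less than $\varepsilon d_1/k$. Put $\sigma_a=2^{-a}d_1$, and say that a size in $[\sigma_a,2\sigma_a)$ has *level* $a$. Round each remaining request of level $a$ down to a multiple of $\varepsilon\sigma_a=\sigma_{a+p}$. We use the word *volume* for total rounded size. Let $U_a$ be the volume of the requests of level at most $a$.

Put $a_0=0$, and let $a_{t+1}$ be the least level $a$ with $U_a>(1+\varepsilon)U_{a_t}$. If there is none, put $a_{t+1}=\infty$ and stop. *Gap $t$* consists of the requests whose level $a$ satisfies $a_t+2p<a<a_{t+1}$. Its volume is at most $\varepsilon U_{a_t}$. Requests outside the gaps are *regular*. We form classes of jobs as follows.

- The regular requests of each rounded size form a *regular class*.
- If gap $t$ is nonempty and $a_{t+1}<\infty$, its requests are cut into *grains* of size $\sigma_{a_{t+1}+p}$. This size divides theirs. The grains form one *grain class*.
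- The last gap is omitted.

Number the classes $1,\dots,K$ by nonincreasing size. Class $j$ has $m_j$ jobs of size $s_j$. Put $D_j=\sum_{i\le j}m_is_i$, with $D_j=0$ for $j\le0$. Define

$$c=(p+1)(1/\varepsilon+1),\qquad C=2c\,(1/\varepsilon+p+2),\qquad \gamma=\frac{\varepsilon}{8C},\qquad \theta_j=\gamma D_{j-c}.$$

We call $\theta_j$ the *tolerance* of class $j$. The first $c$ classes have tolerance zero.

Let $a^*$ be the largest level of a non-tiny request. Every $s_j$ is a multiple of $\sigma_{a^*+p}$, which exceeds $\varepsilon^2d_1/(2k)$. So there are at most $2k^2/\varepsilon^2$ jobs. Scale all sizes and capacities so that $\sigma_{a^*+p}=4n/\varepsilon$. Then $s_j$ and $(1-\varepsilon)s_j$ are integers, $(1-\varepsilon)s_j\ge2n/\varepsilon$, and $D_K\le8nk^2/\varepsilon^3$. Let $T'$ be obtained from $T$ by replacing every capacity $y$ with $\min\{\lceil y\rceil,D_K\}$.

A *placement* $X$ gives roots to at most $m_j$ jobs of each class $j$. It *fits* if these jobs, with the reduced sizes $(1-\varepsilon)s_j$, are feasible in $T'$. Its *deficit* $\mathrm{def}_j(X)$ is $s_j$ times the number of unplaced jobs of class $j$.

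#### 3.1.2 Window-by-Window Schedule

Put

$$\Lambda=\max\{\log(nk),\Lambda_0\},\qquad W=\left\lceil\frac{6c\Lambda}{\log\Lambda}\right\rceil,\qquad M=\left\lceil\frac{8\sqrt\Lambda}{\varepsilon\gamma}\right\rceil.$$

The constant $\Lambda_0$ depends only on $\varepsilon$, and is chosen so that for all $\Lambda\ge\Lambda_0$,

$$1/\gamma\le\Lambda,\qquad 8/\varepsilon^2\le2^\Lambda,\qquad W\ge6CM,\qquad \gamma\,2^{(W/2-c)/C-1}\ge18WM\Lambda.\tag{4}$$

Such a constant exists because $W$ grows like $\Lambda/\log\Lambda$ and $M$ grows like $\sqrt\Lambda$. By (4), there are at most $2^{3\Lambda-2}$ jobs.

Divide the classes into consecutive windows $J_1,\dots,J_Z$ of $W$ classes each, except that the last may be shorter. If $Z=1$, put $J_2=\emptyset$.

The subroutine $\mathrm{Extend}(X,I,\delta)$ takes a placement $X$, a set $I$ of at most $2W$ classes not used by $X$, and bounds $\delta_j$ for $j\in I$. It either fails or adds jobs from $I$ to $X$, producing a fitting placement with deficits at most $\delta_j+\theta_j$ on $I$. Lemma 2 constructs it.

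> **Algorithm 1.** Window-by-Window Schedule
>
> **Input:** tree DCN and sizes $d$. **Output:** roots for all requests, or failure.
>
> 1. Construct the classes, the windows and $T'$.
> 2. Set $X\leftarrow\mathrm{Extend}(\emptyset,J_1\cup J_2,0)$.
> 3. For $i=2,\dots,Z-1$, remove the jobs of $J_i$ from $X$ and set $X\leftarrow\mathrm{Extend}(X,J_i\cup J_{i+1},\delta)$. Here $\delta_j=3\theta_j$ on $J_i$ and $\delta_j=\theta_j$ on $J_{i+1}$.
> 4. If any call fails, report failure. Otherwise, convert $X$ into roots by Lemma 4.

### 3.2 Properties

**Lemma 1.** *For indices between 1 and $K$,*

$$\text{(a) } s_{j+c}\le\varepsilon s_j,\qquad\text{(b) } D_{j+C}\ge2D_j,\qquad\text{(c) }\prod_{j>c}\frac{D_j}{D_{j-c}}\le k^c.$$

*Proof.* A level contains at most $1/\varepsilon$ regular classes and one grain class. Hence the levels of classes $j$ and $j+c$ differ by at least $p+1$, which gives (a).

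Every non-tiny request of level at most $a_t$ is regular or is cut into grains of level at most $a_t+p$. Therefore

$$\text{the classes of level at most }a_t+p\text{ have volume at least }U_{a_t}.\tag{5}$$

Call the levels in $[a_t,a_{t+1})$ *epoch $t$*. Every class in this epoch has level at most $a_t+2p$, so the epoch contains at most $2c$ classes.

Let class $j$ lie in epoch $t$. Cutting moves volume only to later levels, so $D_j\le(1+\varepsilon)U_{a_t}$. Put $t'=t+1/\varepsilon+1$. By the choice of $C$, class $j+C$ lies in epoch $t'+p+1$ or later, and its level exceeds $a_{t'}+p$. By (5),
$$D_{j+C}\ge U_{a_{t'}}\ge(1+\varepsilon)^{1/\varepsilon+1}U_{a_t}\ge2D_j.$$

Finally, the product in (c) telescopes along each residue modulo $c$, and $D_K\le kD_1$. □

**Lemma 2.** *Extend can be implemented in time $2^{O(c\Lambda)}$ so that it succeeds whenever jobs from $I$ can be added to $X$ to give a fitting placement with deficits at most $\delta_j$ on $I$.*

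*Proof.* We recursively divide $T'$ into connected *pieces*, starting with the whole tree. A piece is split by removing one node, and the remaining components are its children.

A piece with at most two boundary links is split at a centroid. Its children have at most half its size and at most three boundary links. A piece with three boundary links is split at the median of their inner endpoints, and its children have at most two boundary links. Each piece has at most three children. The recursion has at most $2\log n+1\le3\Lambda-1$ levels.

For $j\in I$, put $\rho_j=\theta_j/(3\Lambda D_j)$. If $j\le c$, let $G_j=\{0,\dots,m_j\}$. Otherwise, let $G_j$ consist of 0 and the numbers $\lceil(1+\rho_j)^i\rceil\le m_j$, for integers $i\ge0$. Rounding an integer in $[0,m_j]$ down to $G_j$ keeps at least a fraction $1-\rho_j$ of it. For $j>c$,
$$|G_j|\le2+3\Lambda/\rho_j\le12\Lambda^3D_j/D_{j-c}.$$
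By Lemma 1(c), the set $G=\prod_{j\in I}G_j$ satisfies
$$|G|\le2^{3c\Lambda}\,(12\Lambda^3)^{2W}\,k^c=2^{O(c\Lambda)}.$$

A table entry for a piece consists of signed integer flows on its boundary links and a *label* $y\in G$. It stores one witness, namely new jobs and link flows inside the piece, with at least $y_j$ new jobs of class $j$. All flows respect the link capacities. At each node of the piece, the reduced load of $X$ and the new jobs, minus the net outflow, is at most the node capacity. For the whole tree, summing these inequalities over a set $S$ gives (2), so the witness fits.

To fill the table of a piece split at $v$, enumerate:

- a vector in $G$ of new jobs at $v$;
- the flows on the boundary links and on the links at $v$;
- one entry of each child that agrees with these flows.

Check the inequality at $v$. Then add the vector at $v$ to the children's labels, cap coordinate $j$ at $m_j$, and round down to $G$. There are at most $|G|^4(2D_K+1)^6=2^{O(c\Lambda)}$ combinations.

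Suppose that the placement in the statement exists, and fix an integer flow for it. By induction, a piece whose recursion has $h$ levels has an entry with this flow on its boundary, in which $y_j$ is at least $(1-\rho_j)^{h+1}$ times the placement's number of class-$j$ jobs in the piece. For the whole tree, the volume lost in class $j$ is at most $3\Lambda\rho_jm_js_j\le\theta_j$.

We return any entry for the whole tree whose label certifies the required deficits, after discarding jobs in excess of $m_j$. □

The next lemma is the main step. It changes an arbitrary fitting placement gradually, across one window, into a placement of all later classes.

**Lemma 3.** *Suppose that the sizes $d$ are admissible. Let $J=\{j_0+1,\dots,j_0+W\}$ be a full window other than the first. Let $X$ be a fitting placement that uses no class after $J$. Then there is a fitting placement $Y$ that agrees with $X$ on classes $1,\dots,j_0$ and satisfies*

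$$\mathrm{def}_j(Y)\le\mathrm{def}_j(X)+\theta_j\ \text{ for }j\in J,\qquad \mathrm{def}_j(Y)\le\theta_j\ \text{ for }j>j_0+W.$$

*Proof.* Take feasible roots for the requests, and let each grain inherit the root of its request. This places all jobs at full size, feasibly in $T$. Their volume is $D_K$, so they are also feasible in $T'$. Let $B$ consist of those in classes after $j_0$, with full sizes $s_j$. Let $A$ be $X$ with its reduced sizes.

Let $H$ be the exchange forest of $A$ and $B$ in $T'$. Call the jobs of $A$ in classes $1,\dots,j_0$ *frozen*, and let $H'$ be $H$ without them.

Lemma 1(b) gives $D_j\ge2^{(j-i)/C-1}D_i$ for $1\le i\le j$. Using (4), $j_0\ge W$, $D_1\ge s_j$ and $M\ge1/\varepsilon$, we get

$$\theta_j\ge18WM\Lambda\,s_j\ \text{ for }j>j_0,\qquad \theta_j\ge4D_{j_0}/\varepsilon\ \text{ for }j\ge j_0+W/2.\tag{6}$$

*Step 1: choose switching classes.* Call $j>c$ *steep* if $D_j>\sqrt\Lambda\,D_{j-c}$. By Lemma 1(c), at most $2c\Lambda/\log\Lambda\le W/3$ classes are steep. Hence at least $W/6\ge CM$ classes $j\in J$ with $j\ge j_0+W/2$ are not steep. Among them, choose $j_1<\dots<j_M$ at mutual distance at least $C$. By Lemma 1(b), for every $j$,

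$$\sum_{q:\,j_q\le j}D_{j_q}\le\sqrt\Lambda\sum_{q:\,j_q\le j}D_{j_q-c}\le2\sqrt\Lambda\,D_{j-c}.\tag{7}$$

*Step 2: divide the forest into equal shares.* List the components of $H'$ one after another. Within a component, list a centroid first, and then recursively list the components left by its removal. In this recursion, each job has at most $3\Lambda$ ancestors, counting itself. Its descendants form a consecutive block starting with it. Every edge of $H'$ joins a job to one of its ancestors.

Represent the jobs by consecutive unit intervals in this order. Use one color for each pair consisting of a family ($A$ or $B$) and a class in $J$, and one more color for all later classes.

We apply the continuous necklace theorem of Alon [5]. It states that an interval measurably colored with $r$ colors can be cut at no more than $r(M-1)$ points, and the segments distributed among $M$ shares, so that every share receives exactly $1/M$ of each color. Here $r\le2W+1$, so at most $3WM$ cuts are needed.

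For each cut, choose a job whose closed interval contains it, and delete that job and its ancestors. At most $9WM\Lambda$ jobs are deleted. By (6), the deleted jobs of class $j$ have volume at most $\theta_j/2$.

Every surviving job lies in one segment. Moreover, surviving jobs that are adjacent in $H'$ lie in the same segment. Otherwise, a cut lies between them, and the job chosen for that cut belongs to the block of the earlier one, which would then have been deleted.

*Step 3: switch one share at a time.* Keep all frozen jobs. In share $q$, keep the surviving jobs of $A$ in classes before $j_q$, and the surviving jobs of $B$ in classes $j_q$ and later.

Suppose that $X$ has $m'_j\le m_j$ jobs of a class $j\in J$. In each share, the selected color of class $j$ has length $m'_j/M$ or $m_j/M$. The total selected length is therefore between $m'_j$ and $m_j$. All of it belongs to kept or deleted jobs. Hence at most $m_j$ jobs of class $j$ are kept, and their deficit is at most $\mathrm{def}_j(X)+\theta_j/2$. For a class after $J$, every surviving job is kept, and the deficit is at most $\theta_j/2$.

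*Step 4: resolve the conflicts.* Award each edge of $H$ to its end in $A$ if that end is kept, and to its end in $B$ otherwise. Kept jobs of $A$ lose nothing. A kept job of $B$ in share $q$ loses only to frozen jobs and to kept jobs of $A$ in the same share. The former have total size at most $D_{j_0}$, and the latter at most $D_{j_q}/M$.

No job of $B$ in a class before $j_1$ is kept. For $j\ge j_1$, property 1 of Theorem 3, (6) and (7) bound the total loss of the kept class-$j$ jobs by

$$D_{j_0}+\frac1M\sum_{q:\,j_q\le j}D_{j_q}\le\frac{\varepsilon\theta_j}4+\frac{2\sqrt\Lambda}{M}D_{j-c}\le\frac{\varepsilon\theta_j}2.$$

Discard those that lose more than $\varepsilon s_j$. Their volume is at most $\theta_j/2$. Every other kept job retains size at least $(1-\varepsilon)s_j$. By Theorem 3, these jobs form a fitting placement $Y$, and it has the stated deficits. □

**Lemma 4.** *Given a fitting placement with deficit at most $4\theta_j$ in every class $j$, one can compute in polynomial time roots for all requests that are feasible in $T$ for the sizes $(1-8\varepsilon)d$.*

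*Proof.* We assign each request to a placed job and give it the root of that job. Assign to each placed regular job one request of its class. The remaining regular requests and all gap requests are *leftovers*. A placed job of size $s_j$ offers them *room* $3\varepsilon s_j$ if it is regular, and $(1+3\varepsilon)s_j$ if it is a grain.

Process the leftovers by nonincreasing rounded size. Assign a leftover of rounded size $s$ to any placed job of size at least $s/\varepsilon$ whose room is not yet full. We show that such a job exists.

Call a class *large* if its size is at least $s/\varepsilon$. Let $\Delta$ be the volume of all large classes, and $\Gamma$ that of the large grain classes. Let $j$ be the last class with $s_j\ge s$. Let $F_{\rm reg}$ and $F_{\rm gr}$ be the total deficits of the regular and grain classes up to $j$. By Lemma 1(b) and then Lemma 1(a),
$$F_{\rm reg}+F_{\rm gr}\le4\gamma\sum_{i\le j}D_{i-c}\le8\gamma C\,D_{j-c}\le\varepsilon\Delta.$$

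If some gap request has rounded size at least $s$, let $t$ be the last gap containing one. That request has level at least $a_t+2p+1$, so every class of level at most $a_t+p$ is large. The earlier gaps thus have volume at most $\Gamma$. By (5), gap $t$ has volume at most $\varepsilon U_{a_t}\le\varepsilon\Delta$.

In all cases, the leftovers of rounded size at least $s$ have volume at most $\Gamma+\varepsilon\Delta+F_{\rm reg}$. The placed jobs of large classes offer room at least
$$\Gamma-F_{\rm gr}+3\varepsilon(1-\varepsilon)\Delta\ \ge\ \Gamma-F_{\rm gr}+2\varepsilon\Delta\ \ge\ \Gamma+\varepsilon\Delta+F_{\rm reg}.$$
The current leftover is still unassigned, so one of these jobs is not full.

The last leftover assigned to a job exceeds its room by at most $\varepsilon s_j$. Each job therefore receives volume at most $(1+4\varepsilon)s_j$. Assign all tiny requests to one job of class 1, which is placed because $\theta_1=0$. They add at most $\varepsilon s_1$. After the rounding is undone, each job carries at most $(1+\varepsilon)(1+5\varepsilon)s_j$.

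Let $b$ be the load of the placed jobs at full size. Since they fit, $(1-\varepsilon)b(S)\le g(S)+2n$ for every $S$. If $b(S)>0$, then $2n\le\varepsilon(1-\varepsilon)b(S)$. Thus $(1-\varepsilon)^2b$ is feasible in $T$. The lemma follows from
$$\frac{(1-\varepsilon)^2}{(1+\varepsilon)(1+5\varepsilon)}\ge1-8\varepsilon.\qquad\square$$

**Theorem 4.** *In model (1) on a tree, for every $0<\varepsilon\le1/2$, a schedule with growth factor at least $(1-\varepsilon)\alpha^*$ can be computed deterministically. The running time is $f(\varepsilon)(nk)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a polynomial in the input length, where $f$ depends only on $\varepsilon$.*

*Proof.* First let $\varepsilon$ be as in Subsection 3.1, and suppose that the input sizes are admissible. Count line 2 of Algorithm 1 as round 1. We claim that round $i$ succeeds and leaves deficits at most $4\theta_j$ on $J_1,\dots,J_i$ and at most $2\theta_j$ on $J_{i+1}$.

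In round 1, a fitting placement with zero deficits exists, so Lemma 2 applies. In round $i\ge2$, apply Lemma 3 to the previous placement with $J=J_i$, and discard the classes after $J_{i+1}$. The result keeps the earlier windows unchanged. It has deficits at most $3\theta_j$ on $J_i$ and at most $\theta_j$ on $J_{i+1}$. Lemma 2 then proves the claim.

So Algorithm 1 succeeds on admissible sizes. Whenever it succeeds, Lemma 4 and Theorem 1 give an admissible schedule for $1-8\varepsilon$ times its input sizes.

If $R=0$ in (3), there is nothing to prove. Otherwise, run the algorithm on $\alpha d$ for the trial factors following (3), and take the largest successful trial. Scaled back to the sizes $d$, its schedule has growth factor at least $(1-9\varepsilon)\alpha^*$. Apart from arithmetic on the input numbers, the time is
$$2^{O(c\Lambda)}\le2^{O(c\Lambda_0)}(nk)^{O(c)},\qquad c=O(\varepsilon^{-1}\log\varepsilon^{-1}).$$
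For general $\varepsilon$, use a power of 2 in $(\varepsilon/18,\varepsilon/9]$. □

### 3.3 Extension to Fat Tree DCN

Consider the three-layer fat tree with $P$-port switches [6] and arbitrary capacities. Suppose that traffic is split equally over all shortest paths. An uplink of an edge switch then carries the fraction $2/P$ of the traffic between its rack and the other PMs. A link from a pod to the core carries the fraction $4/P^2$ of the traffic between that pod and the other PMs.

The hose constraints are therefore exactly (1) on the tree of PMs, racks, pods and one core node. In this tree, a rack link has $P/2$ times the least uplink capacity of the rack. A pod link has $P^2/4$ times the least core-link capacity of the pod. Theorem 4 thus holds for fat trees under this routing rule.

## 4 A Lower Bound on the Running Time

ETH states that, for some $\zeta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\zeta\nu})$. By the sparsification lemma [7], ETH implies the same statement with $\nu$ counting variables and clauses together.

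**Theorem 5.** *Assume ETH. There is a constant $\eta>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm always finds a schedule with growth factor at least $(1-\varepsilon)\alpha^*$ in time $O((nk)^{\eta/\varepsilon})$. This holds on paths, and also on binary trees whose PMs are all leaves.*

*Proof.* We start from a system of $\mu$ equations over 0/1 variables, each requiring a sum of at most three variables to equal 1. The standard reduction from 3-SAT to this problem has linear size. It uses $x+\bar x=1$ for each variable, and $\bar x+w_1+w_2=w_2+y+w_3=w_3+w_4+\bar z=1$, with new variables $w_i$, for each clause $x\vee y\vee z$. So, for some $\zeta>0$, the problem has no $O(2^{\zeta\mu})$ algorithm.

Divide the equations into $q$ groups of at most $\lceil\mu/q\rceil$. Within each group, add the equations with multipliers $1,4,4^2,\dots$. No carries occur. We obtain an equivalent system $\sum_iy_i\mathbf a_i=\boldsymbol\beta$ in $\mathbb Z^q$, with $y_i\in\{0,1\}$ and entries below $4^{\lceil\mu/q\rceil}$.

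Put $Q=2q+1$. For each variable $i$, form a walk in $\mathbb Z^Q$ with steps $\pm\mathbf e_\tau$. It starts at 0 and takes the step $-\mathbf e_Q$. It then moves in the other coordinates to $(\mathbf a_i,-\mathbf a_i,-1)$, and ends with the step $+\mathbf e_Q$. Only its two endpoints have a nonnegative last coordinate. Hence the system is solvable if and only if one can choose a point on each walk so that their sum is coordinatewise at least $\hat{\boldsymbol\beta}=(\boldsymbol\beta,-\boldsymbol\beta,0)$. Any such sum equals $\hat{\boldsymbol\beta}$.

*The network.* For a walk with $\ell$ steps, build a path with *hosts* $u_1,v_1,\dots,u_\ell,v_\ell$ in this order. Put a *connector* between consecutive hosts and at both ends.

If step $t$ is $+\mathbf e_\tau$, give $u_t$ type $\tau$ and $v_t$ type $\tau-1$. If it is $-\mathbf e_\tau$, exchange these types. For a host $w$, let $\chi(w)\in\{0,1\}^Q$ have a 1 in coordinate $\tau$ exactly when $w$ has type at least $\tau$. Then $\chi(u_t)-\chi(v_t)$ is step $t$.

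A host of type $\tau$ has capacity $8Q+\tau$. Connectors and links have capacity $4Q$. Join the paths end to end by links of capacity zero.

*The requests.* Let $k$ be the total number of steps, and put $\kappa=\hat{\boldsymbol\beta}+\sum\chi(v_t)$, where the sum is over all steps of all walks. Associate the point after $t$ steps of a walk with the hosts $u_1,\dots,u_t,v_{t+1},\dots,v_\ell$. For any choice of one point per walk,

$$\sum_{\text{associated hosts }w}\chi(w)-\kappa=(\text{sum of the chosen points})-\hat{\boldsymbol\beta}.\tag{8}$$

If the system is solvable, (8) implies $k\ge\kappa_1\ge\dots\ge\kappa_Q\ge0$. We reject if these inequalities fail. Otherwise, create $k$ requests with types in $\{0,\dots,Q\}$, so that exactly $\kappa_\tau$ have type at least $\tau$. A request of type $\tau$ has size $16Q+\tau$.

*A solution gives $\alpha^*\ge1$.* By (8), the requests can be matched to associated hosts of the same type. No two of these hosts share a connector. Each request fills its host and the two adjacent connectors.

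*A factor $\alpha>1-1/(17Q)$ gives a solution.* Take feasible roots for $\alpha d$. Every job has size greater than $15Q$. By (2):

- A connector has $g\le12Q$, so it is not a root.
- A host has $g\le17Q$, so it is the root of at most one job.
- Two consecutive hosts and their common connector have $g\le30Q$, so the two hosts are not both roots.
- A host of type $\tau'$ has $g=16Q+\tau'$, while $\alpha(16Q+\tau)>16Q+\tau-1$. So a request of type $\tau$ is rooted at a host of type at least $\tau$.

There are $k$ requests and $k$ pairs $\{u_t,v_t\}$, so each pair contains exactly one root. If $v_t$ is a root and $t<\ell$, then $v_{t+1}$ is a root too. The roots are therefore the hosts associated with one point on each walk. Their vectors $\chi$ sum to at least $\kappa$, and (8) shows that the system is solvable.

Given a small $\varepsilon$, take the largest $q$ with $17(2q+1)\varepsilon<1$, so that $q=\Theta(1/\varepsilon)$. A $(1-\varepsilon)$-approximation then decides the system. The instance has $nk=O_q(\mu^2\,2^{4\mu/q})$. Time $O((nk)^{\eta/\varepsilon})$ would thus solve the system in time $2^{O(\eta+\varepsilon)\mu}$ times a polynomial in $\mu$, including the construction. This contradicts ETH for small $\eta$ and $\varepsilon$.

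Finally, move the capacity of every node to a new leaf, attached by a link whose capacity is the total node capacity. These links never constrain a schedule, and the result is a binary tree whose PMs are all leaves. □

## 5 Related Work

The hose model is due to Duffield et al. [2]. Ballani et al. [8] used the additive reservations in (1) for multi-tenant DCNs and placed requests greedily, one at a time. Li, Wu and Blaisse [9] introduced elasticity-aware placement, and Lu et al. [1] solved it for one request on an arbitrary tree. For one request, Theorem 1 corresponds to the aggregation root of [1], the center of gravity used in Kraken [10], and the flow formulation of Rost, Fuerst and Schmid [11].

Dutta et al. [12] minimize congestion for a single request graph on a tree by dynamic programming. Bansal et al. [13] map many workloads to general networks and obtain polylogarithmic guarantees for some classes of communication graphs. We know of no earlier constant-factor guarantee for arbitrarily many hose requests on an arbitrary capacitated tree. The closest approximation schemes are those for uniformly related machines [3, 4], which cover zero link capacities.

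Several of our tools come from earlier work. Moving gap requests into the space of larger jobs is a form of linear grouping [14]. Rounding counts in a dynamic program of logarithmic depth follows Lampis [15]. Canceling cycles to obtain a sparse support is classical in transportation problems and scheduling [16]. Grandoni et al. [17] used a fair-division theorem to combine two solutions under several budgets. The steps we believe to be new are the exchange forest between two hose solutions, the gradual switch in Lemma 3, and the encoding of walks by roots in Theorem 5.

## 6 Conclusions

This paper studied how far several known hose requests can grow together on a tree DCN, with divisible load and a common bandwidth demand per VM. A greedy use of single-request message passing achieves nearly half of the optimal growth factor. The exchange forest leads to a $(1-\varepsilon)$-approximation with exponent $O(\varepsilon^{-1}\log\varepsilon^{-1})$, and under ETH the exponent must be $\Omega(1/\varepsilon)$.

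The scheme has large constants, and we have not evaluated it experimentally. We leave open the remaining logarithmic factor in the exponent, and the case in which different requests have different bandwidth demands per VM.
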